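\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}_{\lambda}}
\newcommand{\hL}{\widehat{\mathcal{L}}_{\lambda}}
\newcommand{\hu}{\widehat{u}}

\title{A Short Proof of the Convergence Rate of Deep Ritz Methods\\
with Dirichlet Boundary Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan, Jiao, Lai, Lu, Quan and Yang obtained the rate $n^{-2/(3(d+2))}\log n$ for
the mean squared $H^1$ error of the deep Ritz method with $\mathrm{ReLU}^2$
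networks, a boundary penalty and $n$ samples. We give a short proof of their
theorem for the same estimator, depth, width and penalty parameter. The main idea
is to compare the trained network with a dilation of the exact solution, so that
the Robin problem and its regularity theory are never needed. The approximation
error and the penalty error then follow from Taylor's formula. The statistical
error follows from a count of the level sets of the loss, without
pseudo-dimension, covering numbers or chaining. The proof also saves a
logarithmic factor and allows the zeroth-order coefficient to vanish.
\end{abstract}

\section{Introduction}

The cost of mesh-based solvers for partial differential equations grows rapidly
with the dimension, and this has led to much interest in neural networks as trial
functions. The deep Ritz method (DRM) of E and Yu \cite{EY} minimizes a Monte
Carlo approximation of the energy over a class of networks. A Dirichlet condition
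is usually enforced by a boundary penalty with weight $\lambda$, as in the penalty
finite element method \cite{Babuska}. An error analysis must therefore balance the
size of the network, the number $n$ of samples and the weight $\lambda$.

\subsection{Related works and contributions}

Duan et al.\ \cite{Duan} carried out such an analysis for $-\Delta u+wu=f$ on the
unit cube with bounded data, following the earlier work \cite{Duan0}. Let $u^*$ be
the solution and $\hu$ the empirical minimizer over $\mathrm{ReLU}^2$ networks of
depth $\lceil\log_2d\rceil+3$ and width of order $(n/\log n)^{d/(2(d+2))}$. Their
main theorem \cite[Section 3.4]{Duan} states that, for every $\lambda>0$,
\begin{equation}\label{eq:old1}
\E\|\hu-u^*\|_{H^1(\Omega)}^2\le C\big[(1+\lambda)\rho_n+\lambda^{-2}\big],
\qquad \rho_n=n^{-\frac1{d+2}}(\log n)^{\frac{d+3}{d+2}},
\end{equation}
and that the choice $\lambda\sim\rho_n^{-1/3}$ gives
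\begin{equation}\label{eq:old2}
\E\|\hu-u^*\|_{H^1(\Omega)}^2\le C\,n^{-\frac{2}{3(d+2)}}\log n .
\end{equation}

The analytic half of their proof passes through the minimizer $u_\lambda^*$ of the
penalized energy, which solves a Robin problem. It needs an $H^2$ bound on
$u^*_\lambda$ that is uniform in $\lambda$, a spline approximation theorem in
Sobolev spaces, and a lifting of the normal derivative of $u^*$. The statistical
half uses the contraction principle, an auxiliary network for the squared
gradient, a pseudo-dimension bound, a covering number bound and Dudley's integral.

Related analyses keep much of this structure. The Robin solution is also the
intermediate object in \cite{JLLWY} and in \cite{MZ}, where $u^*_\lambda-u^*$ is
expanded in Steklov eigenfunctions. The papers \cite{YYX,TFZZ} avoid the auxiliary
network by counting sign patterns of derivatives directly. They then convert the
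count into a dimension bound, and apply covering numbers or an oracle inequality.
Faster rates are obtained by localization in \cite{LCLYB}, for sparse
$\mathrm{ReLU}^3$ networks and without a boundary penalty. See \cite{survey} for a
recent survey.

We prove \eqref{eq:old1} and \eqref{eq:old2} with the following simplifications.
\begin{itemize}
\item We replace $u_\lambda^*$ by the explicit function
\[
z_\lambda(x)=u^*\big(x+\lambda^{-1}(\mathbf 1-2x)\big),\qquad \mathbf 1=(1,\dots,1).
\]
It minimizes the penalized energy up to $\mathcal O(\lambda^{-2})$, see
Theorem~\ref{thm:pen}. It inherits the smoothness and the pointwise bounds of
$u^*$, so uniformity in $\lambda$ is automatic.
\item We approximate $z_\lambda$ by a spline whose coefficients are point values.
Summing over one index before multiplying lets the network use a finer grid, on
which a first-order Taylor expansion is accurate enough, see
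Theorem~\ref{thm:app}. The approximant also obeys the bounds on values and
gradients that define the network class, a point left implicit in \cite{Duan}.
\item We bound the statistical error by counting level sets of the whole
integrand, see Theorem~\ref{thm:sta}. The gradient term needs no separate
treatment. A crude count is enough, and we prove it by linear algebra instead of
quoting Warren's theorem.
\end{itemize}
Besides basic facts on Sobolev spaces, we quote two textbook results: the interior
$W^{2,p}$ estimate for the Laplacian and the Vapnik--Chervonenkis inequality for
sets. No result of \cite{Duan} is assumed.

Several ingredients are borrowed. The functional $R_\lambda$ below appears in
\cite{Duan,JLLWY}, following \cite{Maury}, and Friedrichs' inequality is used in
\cite{MZ} to allow $w=0$. The relation between a Robin condition and a displaced
boundary is classical, see for example \cite{BDT}, although we have not seen it
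used to supply a comparison function for DRM. The spline operator is Schoenberg's
\cite{deBoor}. Exact $\mathrm{ReLU}^2$ formulas for products and splines are in
\cite{LTY,Duan0}, and the fact that dense layers can resolve finer grids is
exploited much further in \cite{LSYZ,YYX}. The reduction to level sets is due to
Vapnik \cite{Vapnik}. Counting layer by layer is due to Bartlett, Maiorov and Meir
\cite{BMM}, and was applied to derivatives in \cite{YYX,TFZZ}.
Lemma~\ref{lem:sign} is a weak form of Warren's bound \cite{Warren}, and its proof
adapts the critical point method of \cite{BPR}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:err} decomposes the
error, bounds each part and derives the rate. Section~\ref{sec:con} contains
closing remarks, and the appendix treats the regularity of $u^*$.

\section{Preliminaries}\label{sec:pre}

As in \cite{Duan}, let $\Omega=(0,1)^d$ with $d\ge2$, and let $f$ and $w\ge0$ be
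bounded measurable functions. Let $u^*\in H_0^1(\Omega)$ be the weak solution of
\[
-\Delta u+wu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
The bilinear form and the penalized energy are
\[
a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+wuv),\qquad
\cL(v)=\frac12a(v,v)-\int_\Omega fv+\frac\lambda2\int_{\partial\Omega}v^2 .
\]
We extend $u^*$ to $\R^d$ so that it is odd and $2$-periodic in each variable.
Throughout,
\[
\alpha=1-\frac1d\ge\frac12,\qquad
\|v\|_{C^1}=\sup_{\overline\Omega}|v|+\sup_{\overline\Omega}|\nabla v| .
\]

\begin{lemma}\label{lem:reg}
The norms $\|u^*\|_{H^2(\Omega)}$ and $\|u^*\|_{C^{1,\alpha}(\R^d)}$ are bounded by
a constant depending only on $d$, $\|f\|_\infty$ and $\|w\|_\infty$.
\end{lemma}
This standard fact is proved in Appendix~\ref{app}.

Let $\sigma(s)=\max(s,0)^2$, acting componentwise. A network of depth $\cD$ and
width $\cW$ is a function $v=y_{\cD}:\R^d\to\R$, where
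\[
y_1(x)=A_1x+b_1,\qquad y_{\ell+1}(x)=A_{\ell+1}\sigma(y_\ell(x))+b_{\ell+1},
\]
and the hidden layers $y_1,\dots,y_{\cD-1}$ have $\cW$ components. Narrower layers
are padded with zeros, and the weights are unrestricted. Every network is of class
$C^1$.

\begin{definition}
Fix $\cD=\lceil\log_2d\rceil+3$ and $\cB>0$. We write $\cN$ for the set of all
networks $v$ of depth $\cD$ and width $\cW$ with $|v|\le\cB$ and
$|\nabla v|^2\le\cB$ on $\overline\Omega$.
\end{definition}

This is the class $\cN^2_{\cD,\cW,\cB}$ of \cite{Duan}, where the size of $\cB$ is
left unspecified. We allow every
\begin{equation}\label{eq:B}
\cB\ge\max\big\{\sup|u^*|,\ \sup|\nabla u^*|^2\big\},
\end{equation}
the right side being finite by Lemma~\ref{lem:reg}. This condition is necessary
for \eqref{eq:old2}. Indeed, the two constraints define a closed subset of
$H^1(\Omega)$, and if \eqref{eq:B} fails then $u^*$ is at a positive distance from
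that subset.

Let $c_3$ be a common upper bound for $|f|$, $w$ and $\cB$. The notation
$A\lesssim A'$ means $A\le CA'$ with $C$ depending only on $d$ and $c_3$.

Given $n\ge2$, draw $X_1,\dots,X_n$ uniformly from $\Omega$ and $Y_1,\dots,Y_n$
uniformly from $\partial\Omega$, all independently. Since $|\partial\Omega|=2d$,
the empirical energy is
\[
\hL(v)=\frac1n\sum_{i=1}^n\Big(\frac12|\nabla v|^2+\frac12wv^2-fv\Big)(X_i)
+\frac{\lambda d}{n}\sum_{i=1}^nv(Y_i)^2 .
\]
The deep Ritz estimator is a measurably chosen minimizer of $\hL$ over $\cN$.

\section{Error Analysis}\label{sec:err}

Let $\nu$ be the outer unit normal and $g=\partial_\nu u^*$. By
Lemma~\ref{lem:reg}, $|g|\lesssim1$. Define
\[
R_\lambda(v)=\frac12a(v-u^*,v-u^*)
+\frac\lambda2\int_{\partial\Omega}\Big(v+\frac g\lambda\Big)^2 .
\]
The following decomposition leaves the comparison function $z$ free.

\begin{theorem}\label{thm:dec}
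For all $\lambda\ge1$, $z\in C^1(\overline\Omega)$ and $\hu\in\cN$,
\[
\|\hu-u^*\|_{H^1(\Omega)}^2\lesssim
\underbrace{\lambda\inf_{v\in\cN}\|v-z\|_{C^1}^2}_{\cE_{app}}
+\underbrace{\sup_{\cN}|\cL-\hL|}_{\cE_{sta}}
+\underbrace{\hL(\hu)-\inf_{\cN}\hL}_{\cE_{opt}}
+\underbrace{R_\lambda(z)+\lambda^{-2}}_{\cE_{pen}} .
\]
\end{theorem}

\begin{proof}
Green's formula gives $a(u^*,v)=\int_\Omega fv+\int_{\partial\Omega}gv$ for
$v\in H^1(\Omega)$. Expanding the squares in $R_\lambda$, we see that
$R_\lambda-\cL$ is constant. Hence, for every $v\in\cN$,
\[
R_\lambda(\hu)\le R_\lambda(v)+2\cE_{sta}+\cE_{opt},\qquad
R_\lambda(v)\lesssim R_\lambda(z)+\lambda\|v-z\|_{C^1}^2,
\]
where the second bound is the triangle inequality in each term of $R_\lambda$. Put
$e=\hu-u^*$. Integrating $\partial_1e$ from the face $x_1=0$ gives
$\|e\|_{L^2(\Omega)}^2\le2\|e\|^2_{L^2(\partial\Omega)}+2\|\nabla e\|^2_{L^2(\Omega)}$.
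Since $w\ge0$, and $e=(\hu+g/\lambda)-g/\lambda$ on $\partial\Omega$, it follows
that $\|e\|_{H^1(\Omega)}^2\lesssim R_\lambda(\hu)+\lambda^{-2}$.
\end{proof}

\subsection{Approximation error}

\begin{theorem}\label{thm:app}
Let $\cW\ge d\,4^d$. Suppose that $z\in C^1(\R^d)$ satisfies $|z|\le\cB$,
$|\nabla z|^2\le\cB$ and $|\nabla z(x)-\nabla z(y)|\le H|x-y|^\alpha$ on $\R^d$.
Then some $v\in\cN$ satisfies
\[
\|v-z\|_{C^1}\lesssim H\,\cW^{-1/d}.
\]
\end{theorem}

\begin{proof}
Let $K\ge1$ be the largest integer with $4d(K+3)^{d-1}\le\cW$. Then
$\cW<4d(5K)^{d-1}$, so $K^{-\alpha}\lesssim\cW^{-1/d}$.

\emph{The spline.} The quadratic B-spline
\[
\beta(t)=\tfrac12\big[\sigma(t+\tfrac32)-3\sigma(t+\tfrac12)
+3\sigma(t-\tfrac12)-\sigma(t-\tfrac32)\big]
\]
vanishes for $|t|\ge\frac32$. For $|t|\le\frac12$ we have $\beta(t)=\frac34-t^2$
and $\beta(t\mp1)=\frac12(\frac12\pm t)^2$. Thus $\beta\ge0$,
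$\sum_{i\in\mathbb Z}\beta(t-i)=1$ and $\sum_{i\in\mathbb Z}i\beta(t-i)=t$, first
for $|t|\le\frac12$ and then for all $t$ by translation. Therefore the operator
\[
Qz(x)=\sum_{i\in\mathbb Z^d}z(i/K)\prod_{j=1}^d\beta(Kx_j-i_j)
\]
reproduces affine functions, and $|Qz|\le\cB$.

Fix $x$, and let $P$ be the affine Taylor polynomial of $z$ at $x$. Then $Qz-z$
and $Q(z-P)$ have the same value and gradient at $x$. At most $3^d$ indices $i$
contribute to these. Each has $|i/K-x|\lesssim1/K$, so its coefficient satisfies
$|(z-P)(i/K)|\lesssim HK^{-1-\alpha}$. Each product of B-splines is at most $1$
and has gradient $\lesssim K$. Hence
\[
\eta:=\|Qz-z\|_{C^1}\lesssim HK^{-\alpha}\lesssim H\,\cW^{-1/d}.
\]

\emph{The network.} With $I=\{-1,\dots,K+1\}$, we have on $\overline\Omega$
\[
Qz(x)=\sum_{i_1,\dots,i_{d-1}\in I}\beta(Kx_1-i_1)\cdots\beta(Kx_{d-1}-i_{d-1})
\Big[\sum_{i_d\in I}z(i/K)\beta(Kx_d-i_d)\Big].
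\]
This is a sum of $(K+3)^{d-1}$ products of $d$ factors. Every factor, including
the bracket, is a linear combination of the outputs of one hidden layer with
$4d(K+3)$ units. By the identity
\[
4st=\sigma(s+t)+\sigma(-s-t)-\sigma(s-t)-\sigma(t-s),
\]
a further hidden layer multiplies the factors in pairs, an unpaired factor being
multiplied by $1$. After $\cD-2\ge\lceil\log_2d\rceil$ such layers all products
are complete, and the output layer adds them. No layer has more than
$4d(K+3)^{d-1}\le\cW$ units.

\emph{The constraints.} On $\overline\Omega$ we have $|Qz|\le\cB$ and
$|\nabla Qz|\le\sqrt\cB+\eta$. Multiplying the network by
$\sqrt\cB/(\sqrt\cB+\eta)$ therefore gives $v\in\cN$ with
$\|v-Qz\|_{C^1}\le(\sqrt\cB+1)\eta$.
\end{proof}

\subsection{Statistical error}

We use the Vapnik--Chervonenkis inequality in its basic form
\cite[Theorem 3.1]{DL}, which is symmetrization followed by a bound for a finite
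maximum. Let $\mu_n$ be the empirical measure of $n$ independent samples from a
probability measure $\mu$. If a countable family $\mathcal A$ of measurable sets
cuts out at most $S$ subsets from any $n$ points, then
\begin{equation}\label{eq:VC}
\E\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|\le2\sqrt{2\log(2S)/n}.
\end{equation}
The next lemma will provide $S$.

\begin{lemma}\label{lem:sign}
Let $P_1,\dots,P_m$ be real polynomials of degree at most $q$ on $\R^p$. The
pattern $\{i:P_i(\theta)>0\}$ takes at most $(2mq+1)^p$ values as $\theta$ ranges
over $\R^p$.
\end{lemma}

\begin{proof}
Choose one point for each pattern. After subtracting a small positive constant
from all $P_i$, these points keep their patterns and no $P_i$ vanishes at any of
them. Put
\[
F=\prod_{i=1}^mP_i^2,\qquad r=2mq+2,\qquad
G(\theta)=F(\theta)-\varepsilon\Big(1+\sum_{j=1}^p\theta_j^r\Big),
\]
with $\varepsilon>0$ so small that $G>0$ at the chosen points. The open set
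$\{G>0\}$ is bounded, and no $P_i$ vanishes on it. So the chosen points lie in
different components of this set, and $G$ attains a maximum in each of these
components. We obtain a finite set $Z$ of critical points of $G$, one for each
pattern.

On $Z$ we have $\theta_j^{r-1}=\partial_jF(\theta)/(\varepsilon r)$, and the right
side has degree less than $r-1$. This substitution lowers the total degree of any
monomial to which it applies. Repeating it, we find that every polynomial agrees
on $Z$ with a linear combination of the $(r-1)^p$ monomials whose exponents are
all less than $r-1$. Every function on the finite set $Z$ is the restriction of a
polynomial, so $|Z|\le(r-1)^p$.
\end{proof}

\begin{theorem}\label{thm:sta}
For all $\cW\ge1$ and $\lambda>0$,
\[
\E\,\cE_{sta}\lesssim(1+\lambda)\,\cW\sqrt{\frac{\log(n\cW)}{n}} .
\]
\end{theorem}

\begin{proof}
Let either $h_v=\frac12|\nabla v|^2+\frac12wv^2-fv$ with $\mu$ uniform on
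$\Omega$, or $h_v=v^2$ with $\mu$ uniform on $\partial\Omega$. Then
$\hL(v)-\cL(v)$ is the sum of the two quantities $\int h_v\,d(\mu_n-\mu)$, with
weights $1$ and $\lambda d$. In both cases $|h_v|\le M$ for all $v\in\cN$, where
$M\lesssim1$. Writing $h_v=-M+\int_{-M}^M1_{\{h_v>t\}}\,dt$, we get
\begin{equation}\label{eq:level}
\sup_{v\in\cN}\Big|\int h_v\,d(\mu_n-\mu)\Big|
\le2M\sup_{v,t}\big|(\mu_n-\mu)(\{h_v>t\})\big| .
\end{equation}
On the right it suffices to take $v$ in a countable $C^1$-dense subset of $\cN$
and, by right continuity, $t$ rational.

Fix points $x_1,\dots,x_n$. We count the subsets cut out by the sets $\{h_v>t\}$.
Collect $t$ and all weights and biases in a vector $\theta\in\R^p$, where
$p\lesssim\cW^2$. Call the list of positions of the positive entries of
$y_\ell(x_1),\dots,y_\ell(x_n)$ the pattern of layer $\ell$.

Suppose that the patterns of layers $1,\dots,\ell-1$ are prescribed. At each unit
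of these layers and each $x_i$, the pair $(\sigma(s),\sigma'(s))$ is then given by
a fixed formula, either $(s^2,2s)$ or $(0,0)$. By the chain rule and induction,
the entries of $y_\ell(x_i)$ and $\nabla y_\ell(x_i)$ agree with fixed polynomials
in $\theta$ of degree at most $2^\ell-1$. For $\ell<\cD$, the pattern of layer
$\ell$ is thus a pattern of $n\cW$ fixed polynomials. For $\ell=\cD$, the set
$\{i:h_v(x_i)-t>0\}$ is a pattern of $n$ fixed polynomials, since $f(x_i)$ and
$w(x_i)$ are constants. All these polynomials have degree at most $2^{\cD+1}$.
Applying Lemma~\ref{lem:sign} at each of the $\cD$ stages, we find at most
\[
S=\big(2^{\cD+2}n\cW+1\big)^{p\cD}
\]
subsets. Since $\log(2S)\lesssim\cW^2\log(n\cW)$, the claim follows from
\eqref{eq:VC} and \eqref{eq:level}.
\end{proof}

\subsection{Error from the boundary penalty}

To make $R_\lambda(z)$ small, we need $z$ close to $u^*$ with boundary values
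close to $-g/\lambda$. To first order, these are the values of $u^*$ at distance
$1/\lambda$ inside the boundary. Accordingly, put
\[
\xi(x)=\mathbf 1-2x,\qquad T_s(x)=x+s\,\xi(x),\qquad z_\lambda=u^*\circ T_{1/\lambda}.
\]

\begin{theorem}\label{thm:pen}
If $\lambda\ge4$, then $R_\lambda(z_\lambda)\lesssim\lambda^{-2}$.
\end{theorem}

\begin{proof}
Let $\delta=1/\lambda$. For $0\le s\le\delta$, the dilation $T_s$ maps $\Omega$
into itself and has Jacobian $(1-2s)^d\ge2^{-d}$. For smooth $\psi$ this gives
\[
\|\psi\circ T_\delta-\psi\|_{L^2(\Omega)}
\le\int_0^\delta\big\|\xi\cdot(\nabla\psi)\circ T_s\big\|_{L^2(\Omega)}\,ds
\lesssim\delta\|\nabla\psi\|_{L^2(\Omega)},
\]
and the resulting bound extends to $\psi\in H^1(\Omega)$ by density. Apply it to
$u^*$ and to its first derivatives. Since
\begin{equation}\label{eq:grad}
\nabla z_\lambda=(1-2\delta)(\nabla u^*)\circ T_\delta,
\end{equation}
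we get $\|z_\lambda-u^*\|_{H^1(\Omega)}\lesssim\delta\|u^*\|_{H^2(\Omega)}\lesssim\delta$.

On each face of $\Omega$ we have $u^*=0$, hence $\nabla u^*=g\nu$, and also
$\xi\cdot\nu=-1$. By Taylor's formula and Lemma~\ref{lem:reg},
\[
|z_\lambda+\delta g|=\big|u^*(x+\delta\xi)-u^*(x)-\delta\,\xi\cdot\nabla u^*(x)\big|
\lesssim\delta^{1+\alpha}\le\delta^{3/2}
\]
there. Thus $R_\lambda(z_\lambda)\lesssim\delta^2+\lambda\delta^3=2\lambda^{-2}$.
\end{proof}

\subsection{Convergence rate}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:pre}, let $\hu$ minimize $\hL$ over $\cN$. For
all $n\ge2$, $\cW\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:main}
\E\|\hu-u^*\|_{H^1(\Omega)}^2\lesssim
(1+\lambda)\Big(\cW^{-2/d}+\cW\sqrt{\frac{\log(n\cW)}n}\Big)+\lambda^{-2}.
\end{equation}
If $\cW\sim(n/\log n)^{\frac d{2(d+2)}}$, then
\begin{equation}\label{eq:rate}
\E\|\hu-u^*\|_{H^1(\Omega)}^2\lesssim
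(1+\lambda)\Big(\frac{\log n}n\Big)^{\frac1{d+2}}+\lambda^{-2},
\end{equation}
and in particular \eqref{eq:old1} holds. If also
$\lambda\sim n^{\frac1{3(d+2)}}(\log n)^{-\frac{d+3}{3(d+2)}}$, then
\[
\E\|\hu-u^*\|_{H^1(\Omega)}^2\lesssim n^{-\frac2{3(d+2)}}\log n .
\]
Here $\sim$ means that the ratio lies between two fixed positive constants, on
which the last two bounds may also depend.
\end{theorem}

The width $4d\lceil k-4\rceil^d$ of \cite{Duan}, where
$k=(n/\log n)^{1/(2(d+2))}>4$, is covered, because $k/5\le\lceil k-4\rceil\le k$.

\begin{proof}
The left side of \eqref{eq:main} is always $\lesssim1$, by the definition of $\cN$
and \eqref{eq:B}. If $\lambda<4$ or $\cW<d\,4^d$, the right side is bounded below
by a positive constant, and \eqref{eq:main} follows.

Otherwise take $z=z_\lambda$ in Theorem~\ref{thm:dec}. By \eqref{eq:B},
\eqref{eq:grad} and Lemma~\ref{lem:reg}, $z_\lambda$ satisfies the hypotheses of
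Theorem~\ref{thm:app} with $H\lesssim1$. Hence
$\cE_{app}\lesssim\lambda\cW^{-2/d}$. Theorems~\ref{thm:sta} and~\ref{thm:pen}
bound $\E\,\cE_{sta}$ and $\cE_{pen}$, and $\cE_{opt}=0$. This proves
\eqref{eq:main}.

For the stated width, both $\cW^{-2/d}$ and $\cW\sqrt{\log(n\cW)/n}$ are of order
$(\log n/n)^{1/(d+2)}=\rho_n/\log n$. This gives \eqref{eq:rate} and
\eqref{eq:old1}. The stated penalty is $\lambda\sim\rho_n^{-1/3}$. As
$\rho_n\lesssim1$, the right side of \eqref{eq:old1} is then of order
\[
\rho_n^{2/3}=n^{-\frac2{3(d+2)}}(\log n)^{\frac{2d+6}{3d+6}}
\lesssim n^{-\frac2{3(d+2)}}\log n .\qedhere
\]
\end{proof}

The same proof applies to any measurable $\hu\in\cN$, with $\E\,\cE_{opt}$ added
to each bound. In particular, the empirical minimum need not be attained.

\section{Conclusions and Extensions}\label{sec:con}

The convergence theorem of \cite{Duan} follows from an explicit comparison
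function, a Taylor estimate for splines and a count of level sets. The constants
involve neither a positive lower bound on $w$ nor a bound on the Robin solution.
Estimate \eqref{eq:rate} saves a factor $\log n$ in the first term of
\eqref{eq:old1}, and with $\lambda\sim(n/\log n)^{1/(3(d+2))}$ it gives the rate
$(\log n/n)^{2/(3(d+2))}$. We do not claim that this exponent is optimal.

The shape of the cube matters only in Lemma~\ref{lem:reg}, in the elementary proof
of Friedrichs' inequality within Theorem~\ref{thm:dec}, and in the choice of
$\xi$. On a smooth domain the natural substitutes are global $W^{2,p}$ regularity
with an extension operator, the general Friedrichs inequality, and a smooth field
$\xi$ equal to $-\nu$ on the boundary. The proof of Theorem~\ref{thm:sta} uses
only that the integrand is bounded and is a polynomial of fixed degree in
$(v,\nabla v)$, so it applies to other energies of this form.

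\appendix
\section{Appendix: Proof of Lemma \ref{lem:reg}}\label{app}

Let $\psi=\frac12\|f\|_\infty\,x_1(1-x_1)\ge0$. For either sign, the function
$\zeta=(\pm u^*-\psi)_+$ lies in $H_0^1(\Omega)$, and
\[
a(\zeta,\zeta)=a(\pm u^*-\psi,\zeta)
=\int_\Omega(\pm f-\|f\|_\infty-w\psi)\,\zeta\le0 .
\]
So $\zeta=0$ and $|u^*|\le\|f\|_\infty/8$. Hence $F=f-wu^*$ is bounded in terms of
the data. Extend $F$, like $u^*$, to be odd and $2$-periodic in each variable.
Testing the equation with $\prod_j\sin(\pi m_jx_j)$ shows that the sine
coefficients of $F$ are $\pi^2|m|^2$ times those of $u^*$. Thus $-\Delta u^*=F$ on
$\R^d$ in the sense of distributions.

The interior Calder\'on--Zygmund estimate \cite[Theorems 9.9 and 9.11]{GT} states
the following. If $1<p<\infty$, $U'\Subset U$ are bounded open sets and
$u,\Delta u\in L^p(U)$, then $u\in W^{2,p}(U')$ and
\[
\|u\|_{W^{2,p}(U')}\le C_{p,U,U'}\big(\|u\|_{L^p(U)}+\|\Delta u\|_{L^p(U)}\big).
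\]
Apply it to $u^*$ with $p=d^2$, $U'=(-2,2)^d$ and $U=(-3,3)^d$. Since $p\ge2$, we
obtain the $H^2$ bound. Since $1-d/p=\alpha$, Morrey's embedding
$W^{2,p}(U')\subset C^{1,1-d/p}(\overline{U'})$ and periodicity give the
$C^{1,\alpha}$ bound. \qed

\begin{thebibliography}{99}
\small

\bibitem{Babuska} I. Babu\v{s}ka, The finite element method with penalty,
Math. Comp. 27 (1973), 221--228.

\bibitem{BMM} P. L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension
bounds for piecewise polynomial networks, Neural Comput. 10 (1998), 2159--2173.

\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, \emph{Algorithms in Real Algebraic
Geometry}, 2nd ed., Springer, 2006.

\bibitem{deBoor} C. de Boor, \emph{A Practical Guide to Splines}, Springer, 1978.

\bibitem{BDT} J. H. Bramble, T. Dupont, V. Thom\'ee, Projection methods for
Dirichlet's problem in approximating polygonal domains with boundary-value
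corrections, Math. Comp. 26 (1972), 869--879.

\bibitem{DL} L. Devroye, G. Lugosi, \emph{Combinatorial Methods in Density
Estimation}, Springer, 2001.

\bibitem{Duan} C. Duan, Y. Jiao, Y. Lai, X. Lu, Q. Quan, J. Z. Yang, Analysis of
deep Ritz methods for Laplace equations with Dirichlet boundary conditions,
arXiv:2111.02009, 2021.

\bibitem{Duan0} C. Duan, Y. Jiao, Y. Lai, X. Lu, Z. Yang, Convergence rate
analysis for deep Ritz method, arXiv:2103.13330, 2021.

\bibitem{EY} W. E, B. Yu, The deep Ritz method: a deep learning-based numerical
algorithm for solving variational problems, Commun. Math. Stat. 6 (2018), 1--12.

\bibitem{GT} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{JLLWY} Y. Jiao, Y. Lai, Y. Lo, Y. Wang, Y. Yang, Error analysis of deep
Ritz methods for elliptic equations, arXiv:2107.14478, 2021.

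\bibitem{survey} Y. Jiao, P. Wu, J. Z. Yang, P. Zhang, Error analysis of deep
learning, arXiv:2611.23321, 2026.

\bibitem{LTY} B. Li, S. Tang, H. Yu, Better approximations of high dimensional
smooth functions by deep neural networks with rectified power units,
arXiv:1903.05858, 2019.

\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, S. Zhang, Deep network approximation for
smooth functions, arXiv:2001.03040, 2020.

\bibitem{LCLYB} Y. Lu, H. Chen, J. Lu, L. Ying, J. Blanchet, Machine learning for
elliptic PDEs: fast rate generalization bound, neural scaling law and minimax
optimality, arXiv:2110.06897, 2021.

\bibitem{Maury} B. Maury, Numerical analysis of a finite element/volume penalty
method, SIAM J. Numer. Anal. 47 (2009), 1126--1148.

\bibitem{MZ} J. M\"uller, M. Zeinhofer, Error estimates for the deep Ritz method
with boundary penalty, arXiv:2103.01007, 2021.

\bibitem{TFZZ} N. Tepakbong, J. Fan, X. Zhou, D.-X. Zhou, $H^2(\Omega)$ a priori
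error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems,
arXiv:2607.19167, 2026.

\bibitem{Vapnik} V. N. Vapnik, \emph{Statistical Learning Theory}, Wiley, 1998.

\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear
manifolds, Trans. Amer. Math. Soc. 133 (1968), 167--178.

\bibitem{YYX} Y. Yang, H. Yang, Y. Xiang, Nearly optimal VC-dimension and
pseudo-dimension bounds for deep neural network derivatives, arXiv:2305.08466,
2023.

\end{thebibliography}
\end{document}
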